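# First-order bias, Berry–Esseen bound and Edgeworth expansion for adaptive delayed acceptance sampling on bounded parameter domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo, Fox, Baetica and Munsky introduced an adaptive delayed acceptance sampler for the parameters of stochastic gene expression models and proved that it is ergodic. We determine the leading terms of its error. We assume a bounded prior density with bounded support, and basis update probabilities with $\sum k^2a(k)<\infty$, as holds for their geometric schedule. The law of the $n$th sample is then $\pi+\nu/n+O(n^{-2}\log n)$ in total variation, with $\nu$ explicit. For averages of bounded functions, we prove a Berry–Esseen bound of order $n^{-1/2}$ once an explicit shift of order $n^{-1/2}\log n$ is removed. For bounded nonlattice functions we obtain a one-term Edgeworth expansion. Under the geometric schedule, and for all but isolated values of the covariance regularization constant, the total variation error has exact order $1/n$, and the normal approximation error for the posterior spread has exact order $n^{-1/2}\log n$. Discarding a fixed fraction of the run removes the logarithm. The results also cover the adaptive Metropolis algorithm for bounded densities with bounded support.

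## Introduction

Single-cell measurements of gene expression are commonly fitted with the chemical master equation (CME), solved by the finite state projection (FSP).[1] Bayesian inference requires many such solutions. To lower this cost, Vo et al.[2] combined delayed acceptance,[3] the adaptive Metropolis proposal[4] and Krylov reduced models learned during the run. Their main theorem (Proposition 0.6 there) states that the resulting sampler, ADAMH-FSP-Krylov, is ergodic. It gives no rate, and it does not describe the error of the averages that a user reports.

Other ergodicity theorems for adaptive delayed acceptance are also qualitative.[5,6] More is known for general adaptive Markov chain Monte Carlo (MCMC). Andrieu and Atchadé[7] bound the error of the marginal law by the adaptation step size, up to at most logarithmic factors. Central limit theorems are available,[8–10] as are mean square error bounds for samplers with continually refined surrogates.[11] These results do not identify the leading bias or the speed of convergence to normality.

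The classical tools for the latter question do not apply directly. Berry–Esseen bounds of order $n^{-1/2}$ and Edgeworth expansions are known for homogeneous Markov chains[12] and for uniformly elliptic inhomogeneous ones,[13] where the kernels do not depend on the trajectory. An adaptive chain does admit a martingale approximation. However, its total conditional variance fluctuates on the scale $\sqrt n$, and general martingale bounds then give about $n^{-1/4}$.[14]

In this paper, we analyze the sampler of Vo et al. without changing it. For bounded priors with bounded support, and update probabilities with $\sum k^2a(k)<\infty$, we find the first-order term of the marginal law. For bounded functions we prove a Berry–Esseen theorem with remainder $O(n^{-1/2})$, and in the nonlattice case an Edgeworth expansion. Adaptation enters these expansions twice: it shifts the sum of the samples by a multiple of $\log n$, and it changes the skewness. To our knowledge, neither a Berry–Esseen theorem of this order nor a uniform Edgeworth expansion was previously available, even for the original adaptive Metropolis algorithm.

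The proofs combine Nagaev's spectral method[12] with the kernel-freezing and Poisson equation arguments of adaptive MCMC.[7,8] Related bias expansions exist for constant-step stochastic approximation.[15] A skewness term caused by a fluctuating conditional variance appears in Mykland's martingale expansions, which hold against smooth test functions.[16] Our main additional ingredient is estimate (17), which controls the correlation between the adaptation error and the Fourier phase of the sum.

The *Background* section recalls the inference problem. *Materials and Methods* specifies the sampler and the coefficients of the expansions, and *Theoretical Results* states the theorems. A discussion of their scope follows. All proofs are in the Appendix.

## Background

### The FSP posterior

Let $\theta$ be the vector of logarithmic parameters, restricted to a compact box $\Theta\subset\mathbb R^d$. The FSP distribution solves $\dot p=A(\theta)p$ on $[0,t_f]$, where the finite matrix $A(\theta)$ is continuous in $\theta$. Summing the log-probabilities of the observed cells gives the log-likelihood $L(\theta)\le0$. If $f_0$ is the prior density of $\theta$, the posterior $\pi$ has density proportional to $f=f_0e^L$. We put $\mathcal X=\{f>0\}$.

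### Reduced models

A reduced basis $\Phi$ consists of one matrix with orthonormal columns for each time subinterval. Galerkin projection gives approximate cell probabilities. Raising these to a fixed floor $\varepsilon_s>0$ where necessary, and summing their logarithms, gives $L^\star_\Phi$. The approximate posterior density is proportional to $f^\star_\Phi=f_0e^{L^\star_\Phi}$.

## Materials and Methods

### The adaptive delayed acceptance sampler

Fix $\theta_1\in\mathcal X$, a basis $\Phi_1$, a positive definite matrix $\Gamma_1$, constants $\beta,\varepsilon>0$ and an integer $k_0\ge2$. Iteration $k$ has three steps.

1. Draw $y\sim N(\theta_k,\Gamma_k)$. Set $\theta_{k+1}=y$ with probability $\alpha_{\Phi_k}(\theta_k,y)$, and set $\theta_{k+1}=\theta_k$ otherwise. Here $\alpha_\Phi(x,y)=0$ for $y\notin\mathcal X$, and otherwise it is the product of the two stage probabilities,
$$\alpha_\Phi(x,y)=\min\Big\{1,\frac{f^\star_\Phi(y)}{f^\star_\Phi(x)}\Big\}\min\Big\{1,\frac{f(y)f^\star_\Phi(x)}{f(x)f^\star_\Phi(y)}\Big\}.$$
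2. Toss an independent coin with success probability $a(k)$. On failure keep the basis. On success choose $\Phi_{k+1}$ by any measurable rule based on the run so far.
3. Set $\Gamma_{k+1}=\beta\operatorname{Cov}(\theta_1,\dots,\theta_{k+1})+\varepsilon I$ if $k+1\ge k_0$, and $\Gamma_{k+1}=\Gamma_1$ otherwise. Here $\operatorname{Cov}$ is the unbiased sample covariance.

ADAMH-FSP-Krylov has $\beta=1$, $k_0=2$ and a geometric schedule $a(k)=2^{-k/I_0}$. In step 2 it appends Krylov vectors when an error indicator is large. Taking $f^\star_\Phi=f$ and $a\equiv0$ gives the adaptive Metropolis algorithm. We use one structural assumption.

**(A)** The set $\mathcal X\subset\Theta$ has positive volume. On $\mathcal X$, the function $f^\star_\Phi(x)$ is positive and jointly measurable, and both $f^\star_\Phi$ and $f/f^\star_\Phi$ are bounded uniformly in $\Phi$.

Proposition 10 verifies (A) for the reduced FSP models whenever $f_0$ is bounded. No cap on the basis dimension is needed.

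### Coefficients of the expansions

Write $\langle u,v\rangle=\pi(uv)$ and $\Pi u=\pi(u)1$. Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance, and put
$$\Gamma_*=\beta\Sigma+\varepsilon I,\qquad Q(x)=\beta\big[(x-\bar\theta)(x-\bar\theta)^T-\Sigma\big].$$
If $\sum a(k)<\infty$, the basis is eventually equal to a random $\Phi_\infty$. Let $K$ be the kernel of step 1 with basis $\Phi_\infty$ and covariance $\Gamma_*$, and let $G=\sum_{p\ge0}(K^p-\Pi)$.

Let $E$ run through an orthonormal basis of the symmetric matrices. Put $Q_E=\operatorname{tr}(EQ)$, and let $\partial_E$ denote differentiation with respect to the proposal covariance, at $\Gamma_*$ and in direction $E$. Define
$$\psi=G\sum_E(\partial_EK)\,GQ_E,\qquad \nu(dx)=\mathbb E[\psi(x)]\,\pi(dx).\tag{1}$$

For a bounded real function $\varphi$ with $\pi\varphi=0$ and $\pi\varphi^2>0$, define
$$\sigma^2=\langle\varphi,(2G-I)\varphi\rangle,\qquad b=\langle\psi,\varphi\rangle,\qquad \kappa=\kappa_0+3\sum_E(\partial_E\sigma^2)\,\langle Q_E,(2G-I)\varphi\rangle.\tag{2}$$
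Here $\kappa_0$ is the third cumulant coefficient of the nonadaptive chain. That is, the eigenvalue near $1$ of $u\mapsto K(e^{it\varphi}u)$ has logarithm $\sigma^2(it)^2/2+\kappa_0(it)^3/6+O(t^4)$. The quantities $\psi,\sigma,b,\kappa$ are bounded functions of $\Phi_\infty$, and $\sigma$ is bounded away from zero.

## Theoretical Results

Throughout, $n\ge2$, and $\mathcal N$ is the standard normal distribution function. The constants $C,c>0$ may depend on the target, the algorithm and $\varphi$, but not on $n$ or $j$.

### Law of the samples

**Theorem 1.** *Assume (A).*

*(i) For arbitrary update probabilities,*
$$\|\mathrm{Law}(\theta_n)-\pi\|_{TV}\le \frac Cn+C\sum_{k<n}e^{-c(n-k)}\,\mathbb P(\Phi_{k+1}\ne\Phi_k).$$

*(ii) If $\sum k^2a(k)<\infty$, then*
$$\Big\|\mathrm{Law}(\theta_n)-\pi-\frac\nu n\Big\|_{TV}\le\frac{C\log n}{n^2}.$$

Part (i) is a bound of familiar type. It contains the theorem of Vo et al., since $\mathbb P(\Phi_{k+1}\neq\Phi_k)\le a(k)$. It also gives ergodicity for $a\equiv1$ if every change of basis appends vectors, because the number of changes is then bounded. Part (ii) identifies the error.

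### Law of the averages

**Theorem 2.** *Assume (A) and $\sum k^2a(k)<\infty$. Let $\varphi$ be bounded, with $\pi\varphi=0$ and $\pi\varphi^2>0$. For a burn-in length $0\le j\le n/2$, put*
$$Z_{j,n}=\frac1{\sigma\sqrt{n-j}}\sum_{k=j+1}^n\varphi(\theta_k).$$

*(i) Uniformly in $j$,*
$$\sup_x\Big|\mathbb P(Z_{j,n}\le x)-\mathcal N(x)+\mathbb E\Big[\frac b\sigma\Big]\frac{\log(n/(j+1))}{\sqrt{n-j}}\,\mathcal N'(x)\Big|\le\frac C{\sqrt n}.$$

*(ii) Suppose also that $|\pi(e^{it\varphi})|<1$ for all $t\ne0$. Then there is a constant $\mu_0$ such that, uniformly in $x$,*
$$\mathbb P(Z_{0,n}\le x)=\mathcal N(x)-\frac{\mathcal N'(x)}{\sqrt n}\Big(\mathbb E\Big[\frac b\sigma\Big]\log n+\mu_0+\mathbb E\Big[\frac\kappa{6\sigma^3}\Big](x^2-1)\Big)+o(n^{-1/2}).$$

If $j$ is a fixed positive fraction of $n$, at most one half, part (i) gives the classical rate $n^{-1/2}$. Part (ii) applies, for example, to each centered log-parameter.

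### Sharpness

**Theorem 3.** *Assume (A), and let $a(k)$ decay at least geometrically. Suppose that the starting values and the basis update rule do not depend on $\varepsilon$. Take $\varphi(x)=|x-\bar\theta|^2-\operatorname{tr}\Sigma$. For all $\varepsilon$ outside a set with no accumulation point in $(0,\infty)$, both $\mathbb E b$ and $\mathbb E[b/\sigma]$ are nonzero. For those $\varepsilon$,*
$$n\,\|\mathrm{Law}(\theta_n)-\pi\|_{TV}\to\|\nu\|_{TV}>0,$$
$$\frac{\sqrt n}{\log n}\sup_x|\mathbb P(Z_{0,n}\le x)-\mathcal N(x)|\to\frac{|\mathbb E[b/\sigma]|}{\sqrt{2\pi}}>0.$$

These lower bounds hold for every target satisfying (A). They do not rely on a specially constructed example.

## Discussion and concluding remarks

The expansions separate the two kinds of adaptation in the sampler. Under the geometric schedule, learning the reduced model selects the coefficients but does not affect the rates. The term $\nu/n$ arises because the current sample influences the next few proposal covariances. Summed over the run, this feedback produces the shift $b\log n$. Hence, in the situation of Theorem 3, no burn-in of fixed length gives the classical Berry–Esseen rate, whereas a proportional burn-in does.

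The results have limits. The constants depend on a minorization constant that can be very small, so we make no claim about the run length at which the expansions become accurate. Theorem 2 normalizes by the true $\sigma$, not by a batch means estimate. Theorem 3 does not decide whether a particular numerical value of $\varepsilon$ is exceptional. Studentized expansions and priors with unbounded support are not treated here.

## Appendix: Mathematical proofs

### Preliminaries on adaptive chains with smooth kernels

We first treat a chain whose reduced model no longer changes. Operators act on bounded measurable functions with the supremum norm.

**Framework (F).** Let $\mathcal S$ be a bounded open convex subset of a Euclidean space. Let $H:\mathcal X\to\mathcal S$ be measurable, with $s_*=\pi H\in\mathcal S$. For $s\in\mathcal S$, let $K_s$ be a $\pi$-reversible Markov kernel with $K_s(x,\cdot)\ge\rho\pi$, where $0<\rho\le1/2$. Assume that $s\mapsto K_s$ is smooth in operator norm, with each derivative bounded on $\mathcal S$.

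Fix $m\ge2$, points $\theta_1,\dots,\theta_m$ and $s_m\in\mathcal S$. For $k\ge m$, let $\theta_{k+1}$ have law $K_{s_k}(\theta_k,\cdot)$ given the past $\mathcal F_k$, and let
$$(k+1)s_{k+1}=ks_k+H(\theta_{k+1}).$$

Constants below depend on the bounds in (F) and on $\varphi$, but not on $m$ or the starting values. We write $\partial$ for the gradient in $s$, and put
$$\bar H=H-s_*,\qquad Y_k=k(s_k-s_*),\qquad K_{s,t}u=K_s(e^{it\varphi}u).$$
Then $Y_k=Y_{k-1}+\bar H(\theta_k)$ and
$$s_k-s_{k-1}=\frac{H(\theta_k)-s_k}{k-1}=O(1/k).\tag{3}$$

Since $K_s=\rho\Pi+(1-\rho)\tilde K_s$ with $\tilde K_s$ Markov and $\pi$-reversible, we have $\|K_s^p-\Pi\|\le2(1-\rho)^p$. By the product rule, each derivative of $(K_s-\Pi)^p$ is $O(e^{-cp})$. Thus $G_s=(I-K_s+\Pi)^{-1}-\Pi$ is smooth with bounded derivatives.

On centered functions in $L^2(\pi)$, the spectrum of $K_s$ lies in $[-1+\rho,1-\rho]$. Therefore
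$$\sigma^2(s):=\langle\varphi,(2G_s-I)\varphi\rangle\ge\tfrac\rho2\,\pi\varphi^2.$$
Within (F), we write $G=G_{s_*}$ and $\sigma=\sigma(s_*)$, and define
$$b(u)=\pi\big(\bar H\cdot(\partial G)u\big),\qquad b=b(\varphi),\qquad \gamma=\langle\bar H,(2G-I)\varphi\rangle,\qquad \kappa=\kappa_0+3\,\partial\sigma^2(s_*)\cdot\gamma.\tag{4}$$

We also use Esseen's smoothing inequality (Feller,[17] Section XVI.3). Let $F_1$ be a distribution function. Let $F_2$ have bounded variation, limits $0$ and $1$ at $\mp\infty$, and $|F_2'|\le M$. In terms of the Fourier–Stieltjes transforms, for every $T>0$,
$$\sup|F_1-F_2|\le C\int_{-T}^T\frac{|\hat F_1(t)-\hat F_2(t)|}{|t|}\,dt+\frac{CM}T.\tag{5}$$

**Lemma 4.** *Fix $t\in\mathbb R$ and a bounded function $F(s,x)$. Put $u_p(s,\cdot)=K_{s,t}^pF(s,\cdot)$. For $m\le l\le n$, write $e_k=\exp\big(it\sum_{l<k'\le k}\varphi(\theta_{k'})\big)$. Then*
$$\mathbb E[e_nF(s_n,\theta_n)\mid\mathcal F_l]=u_{n-l}(s_l,\theta_l)+\sum_{k=l+1}^n\mathbb E\big[e_k\{u_{n-k}(s_k,\theta_k)-u_{n-k}(s_{k-1},\theta_k)\}\mid\mathcal F_l\big].\tag{6}$$
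*If $u_p$ and $\partial u_p$ are bounded by $Me^{-cp}$, the left side is $O\big(M(e^{-c(n-l)}+1/n)\big)$. In particular, this bound holds for $t=0$ when $\pi F(s,\cdot)=0$ for all $s$, and $F,\partial F$ are bounded by $M$.*

*Proof.* We have
$$\mathbb E[e_ku_{n-k}(s_{k-1},\theta_k)\mid\mathcal F_{k-1}]=e_{k-1}u_{n-k+1}(s_{k-1},\theta_{k-1}),$$
so (6) is a telescoping sum. The bound follows from (3) and $\sum_{k\le n}e^{-c(n-k)}/k\le C/n$. In the last case, $u_p=(K_s-\Pi)^pF(s,\cdot)$. □

**Lemma 5.** *Let $k\ge m$.*

*(a) If $|u|\le1$ and $\pi u=0$, then any sum of $u(\theta_l)$ over an interval of indices $l\le k$ has mean $O(m+\log k)$ and second moment $O(mk)$. The same bounds hold for $Y_k$.*

*(b) If $k>m$ and the first three $s$-derivatives of $J(s,x)$ are bounded by $M$, then*
$$\mathbb E[J(s_k,\theta_k)-J(s_{k-1},\theta_k)]=\frac{\pi(\bar H\cdot\partial J(s_*,\cdot))}k+O\Big(M\frac{m+\log k}{k^2}\Big).$$

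*Proof.* (a) Lemma 4 gives $|\mathbb E[u(\theta_{l'})\mid\mathcal F_l]|\le C(e^{-c(l'-l)}+1/l')$ for $m\le l\le l'$. Summing over $l'$, or over pairs $(l,l')$, shows that the terms after time $m$ have mean $O(\log k)$ and second moment $O(k)$. The earlier terms and $Y_m$ are $O(m)$, and $m^2\le mk$.

(b) Put $F(s,x)=(H(x)-s)\cdot\partial J(s,x)$. By (3) and Taylor's formula,
$$J(s_k,\theta_k)-J(s_{k-1},\theta_k)=F(s_k,\theta_k)/k+O(M/k^2).\tag{7}$$
Lemma 4, applied to $F-\pi F$, replaces $\mathbb EF(s_k,\theta_k)$ by $\mathbb E\,\pi F(s_k,\cdot)$ with error $O(M(e^{-c(k-m)}+1/k))=O(Mm/k)$. Expanding $\pi F(s_k,\cdot)$ about $s_*$ then costs
$$O\big(M(|\mathbb EY_k|/k+\mathbb E|Y_k|^2/k^2)\big)=O\big(M(m+\log k)/k\big).\qquad\square$$

### Expansion of the marginal law

**Proposition 6.** *Under (F), uniformly over $|u|\le1$,*
$$\mathbb Eu(\theta_n)=\pi u+\frac{b(u)}n+O\Big(\frac{m^2+\log n}{n^2}\Big).$$

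*Proof.* The claim is trivial if $m>n/2$. Otherwise use (6) with $t=0$, $l=m$ and $F=u-\pi u$. Its first term is $O(e^{-cn})$. Apply Lemma 5(b) to the $k$th summand, with $J=K_s^{n-k}u$ and $M=Ce^{-c(n-k)}$. This yields
$$\mathbb Eu(\theta_n)-\pi u=\sum_{p=0}^{n-m-1}\frac{\pi\big(\bar H\cdot(\partial K_s^p)|_{s_*}u\big)}{n-p}+O\Big(\frac{m+\log n}{n^2}\Big).$$
The numerators are $O(e^{-cp})$, and their sum over all $p\ge0$ is $b(u)$. Replacing $n-p$ by $n$ and completing the sum costs $O(n^{-2})$. □

### Normal approximation

Put $g(s,\cdot)=G_s\varphi-\varphi=K_sG_s\varphi$.

**Lemma 7.** *There is $\delta>0$ such that, for $|t|\le\delta$, the operator $K_{s,t}$ has an eigenvalue $\lambda(s,t)$ and an eigenfunction $r(s,t,\cdot)$ with the following properties.*

*(a) Both are smooth with bounded derivatives, $|\lambda(s,t)|\le e^{-ct^2}$, and*
$$\lambda=1-\sigma^2(s)t^2/2+O(|t|^3),\qquad r=1+itg(s,\cdot)+O(t^2).$$
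*These expansions may be differentiated twice in $s$.*

*(b) The function $K_{s,t}^p(1-r)$ and its $s$-gradient are $O(|t|e^{-cp})$.*

*Proof.* The resolvent of $K_s$ is uniformly bounded on $\{|z|\ge1-\rho/2,\ |z-1|\ge\rho/4\}$. Since $\|K_{s,t}-K_s\|\le C|t|$, a Neumann series gives the same for $K_{s,t}$ when $|t|\le\delta$. The contour integral around $1$ defines a smooth rank-one spectral projection $P_{s,t}$, with $P_{s,0}=\Pi$. Set $r=P_{s,t}1$.

The operator $K_{s,t}^p(I-P_{s,t})$ is the Cauchy integral of $z^p$ times the resolvent over $|z|=1-\rho/2$. Its derivatives are therefore $O(e^{-cp})$. Applied to $1$, it vanishes at $t=0$ for every $s$, which proves (b).

Denote $t$-derivatives at $0$ by dots. Differentiating $P_{s,t}r=r$ gives $\pi\dot r=0$. Differentiating the eigenvalue equation gives $iK_s\varphi+K_s\dot r=\dot\lambda+\dot r$. Hence $\dot\lambda=0$ and $\dot r=ig$. Finally,
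$$(\lambda-1)\pi r=\pi\big((e^{it\varphi}-1)r\big)=-t^2\big(\tfrac12\pi\varphi^2+\langle\varphi,g\rangle\big)+O(|t|^3),$$
and the bracket equals $\sigma^2(s)/2$. Smoothness permits differentiation of the expansions. The lower bound on $\sigma^2(s)$ gives the bound on $|\lambda|$, after decreasing $\delta$. □

For a burn-in length $j$, let $S_k=\sum_{j<k'\le k}\varphi(\theta_{k'})$. Put $\mu=b\log(n/(j+1))$ and $\omega(\tau)=\min(|\tau|,1/|\tau|)$.

**Proposition 8.** *Under (F), for $n\ge12$, $m\le n/2$, $j\le n/2$ and $0<|t|\le\delta$,*
$$\big|\mathbb Ee^{itS_n}-e^{-\sigma^2(n-j)t^2/2}(1+it\mu)\big|\le\frac{Cm}{\sqrt n}\,\omega(t\sqrt n).\tag{8}$$
*Consequently, for all $m,n\ge2$ and $j\le n/2$,*
$$\sup_x\Big|\mathbb P\Big(\frac{S_n}{\sigma\sqrt{n-j}}\le x\Big)-\mathcal N(x)+\frac{\mu\,\mathcal N'(x)}{\sigma\sqrt{n-j}}\Big|\le\frac{Cm}{\sqrt n}.\tag{9}$$

*Proof.* Write $l=\max(m,j)$, $\tau=t\sqrt n$ and $\lambda=\lambda(s_*,t)$.

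*Step 1: an exact recursion.* For $k\ge l$ put $R_k=e^{itS_k}r(s_k,t,\theta_k)$. For $k>l$ put
$$D_k=e^{itS_k}\{r(s_k,t,\theta_k)-r(s_{k-1},t,\theta_k)\}.$$
The eigenvalue equation and Lemma 7(a) give
$$\mathbb E[R_k-D_k\mid\mathcal F_{k-1}]=\lambda(s_{k-1},t)R_{k-1},\tag{10}$$
$$D_k=it\,e^{itS_k}\{g(s_k,\theta_k)-g(s_{k-1},\theta_k)\}+O(t^2/k)=O(|t|/k).\tag{11}$$
Let $d_k=\mathbb E[g(s_k,\theta_k)-g(s_{k-1},\theta_k)]$. By (3) and Lemma 5(b),
$$d_k=O(1/k),\qquad d_k=b/k+O\big((m+\log k)/k^2\big).\tag{12}$$
Define
$$A_k=\mathbb E[(\lambda(s_{k-1},t)-\lambda)R_{k-1}],\qquad B_k=\mathbb ED_k-itd_k\lambda^{k-l}.$$
Taking expectations in (10) and iterating gives
$$\mathbb ER_n=\lambda^{n-l}\Big(\mathbb ER_l+it\sum_{k=l+1}^nd_k\Big)+\sum_{k=l+1}^n\lambda^{n-k}(A_k+B_k).\tag{13}$$
By Lemmas 4 and 7(b),
$$\mathbb Ee^{itS_n}-\mathbb ER_n=O(|t|/n).\tag{14}$$
Since $\tau^2\le\delta^2n$, this is $O(n^{-1/2}\omega(\tau))$.

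*Step 2: the main term.* We have $\mathbb ER_l=1+O(m|t|)$, and (12) gives $\sum_{k=l+1}^nd_k=\mu+O(m)$. Also,
$$\lambda^{n-l}=e^{-\sigma^2(n-j)t^2/2}+O\big((mt^2+n|t|^3)e^{-c\tau^2}\big).$$
The quantity $|t\mu|e^{-c\tau^2/2}$ is bounded. Therefore the first term of (13) equals $e^{-\sigma^2(n-j)t^2/2}(1+it\mu)$ up to $O(mn^{-1/2}\omega(\tau))$.

*Step 3: early times.* Lemmas 5(a) and 7(a) give
$$|A_k|\le Ct^2\,\mathbb E|s_{k-1}-s_*|\le Cmt^2k^{-1/2}.$$
For $B_k$, use (11) together with $\mathbb E|e^{itS_k}-1|\le C|t|\sqrt{mk}$ and $|1-\lambda^{k-l}|\le\min(2,Ckt^2)\le C|t|\sqrt k$. We obtain
$$|A_k|+|B_k|\le Cm\,t^2k^{-1/2}.\tag{15}$$
Hence the indices $k\le3n/4$ contribute at most $Cmn^{-1/2}\tau^2e^{-c\tau^2}$ to the last sum in (13).

*Step 4: late times.* Using (15) for all $k$ would lose a logarithm in (9), so we need a better bound here. Directly from (11) and (12), $B_k=O(|t|/k)$. Taylor's formula and Lemma 5(a) give
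$$A_{k+1}=\frac1k\,\partial\lambda(s_*,t)\cdot\mathbb E[Y_kR_k]+O(mt^2/k).\tag{16}$$
We claim that
$$|\mathbb E[Y_kR_k]|\le Cm/|t|\qquad(2n/3\le k\le n).\tag{17}$$

To prove this, put $\hat Y_k=Y_k+(K_{s_k}G_{s_k}\bar H)(\theta_k)=Y_k+O(1)$. Since $\bar H+K_sG_s\bar H=G_s\bar H$, equation (3) gives $\hat Y_k-\hat Y_{k-1}=\xi_k+O(1/k)$, where
$$\xi_k=(G_{s_{k-1}}\bar H)(\theta_k)-(K_{s_{k-1}}G_{s_{k-1}}\bar H)(\theta_{k-1})$$
is a bounded martingale difference. Thus
$$\mathbb E[\xi_kR_k]=\mathbb E[\xi_k(R_k-e^{itS_{k-1}})]=O(|t|).$$
Let $W_k=\mathbb E[\hat Y_kR_k]$. By (10), (11) and Lemma 5(a),
$$\mathbb E[\hat Y_{k-1}R_k]=\lambda W_{k-1}+O\Big(\frac{t^2}k\,\mathbb E\big[|\hat Y_{k-1}||Y_{k-1}|\big]+\frac{|t|}k\,\mathbb E|\hat Y_{k-1}|\Big)=\lambda W_{k-1}+O(m|t|).$$
Consequently,
$$|W_k|\le e^{-ct^2}|W_{k-1}|+C(m|t|+1/n)\qquad(k>n/2).$$
Iterate from $\lceil n/2\rceil$, where $|W|\le C\sqrt{mn}$. For $2n/3\le k\le n$ this gives
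$$|W_k|\le C\sqrt{mn}\,e^{-cnt^2}+Cm/|t|+C\le Cm/|t|,$$
which proves (17).

Since $\partial\lambda=O(t^2)$, we conclude that $|A_k|+|B_k|\le Cm|t|/n$ for $k>3n/4$. These indices contribute at most
$$Cm\frac{|t|}n\min(n,t^{-2})=Cmn^{-1/2}\omega(\tau)$$
to (13). This completes the proof of (8).

Because $\int\omega(\tau)\,d\tau/|\tau|<\infty$, inequality (5), applied to $S_n/(\sigma\sqrt{n-j})$ with $T=\delta\sigma\sqrt{n-j}$, gives (9). If $m>n/2$ or $n<12$, then (9) holds because its left side is bounded. □

**Proposition 9.** *Assume (F), take $j=0$, and suppose that $|\pi(e^{it\varphi})|<1$ for $t\ne0$. There is a real number $c_0=O(m)$ such that, for fixed $m$ and starting values, and uniformly in $x$,*
$$\mathbb P\Big(\frac{S_n}{\sigma\sqrt n}\le x\Big)=\mathcal N(x)-\frac{\mathcal N'(x)}{\sqrt n}\Big(\frac{b\log n+c_0}\sigma+\frac\kappa{6\sigma^3}(x^2-1)\Big)+o(n^{-1/2}).$$

*Proof.* By (12), the limit
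$$c_0=S_m+g(s_m,\theta_m)+\lim_{n\to\infty}\Big(\sum_{k=m+1}^nd_k-b\log n\Big)$$
exists and is $O(m)$. Fix $\tau$ and put $t=\tau/\sqrt n$. The first term of (13) is
$$e^{-\sigma^2\tau^2/2}\Big(1+\frac{i\tau(b\log n+c_0)+(i\tau)^3\kappa_0/6}{\sqrt n}\Big)+o(n^{-1/2}).\tag{18}$$

To evaluate the remaining sum, fix $v\in(0,1]$ and let $k=\lceil vn\rceil$. Apply (9) to linear combinations of $\bar H$ and $\varphi$. If a combination vanishes $\pi$-almost everywhere, apply Lemma 5(a) to its absolute value instead. By the Cramér–Wold theorem, $(Y_k,S_k)/\sqrt k$ converges to a centered Gaussian pair $(Y,S)$ with $\operatorname{Var}S=\sigma^2$ and $\operatorname{Cov}(Y,S)=\gamma$. The second moments are bounded, so
$$k^{-1/2}\,\mathbb E[Y_kR_k]\to\mathbb E[Ye^{i\tau\sqrt vS}]=i\tau\sqrt v\,\gamma\,e^{-\sigma^2\tau^2v/2}.$$
Inserting this in (16) gives
$$n^{3/2}A_k\to\tfrac12(i\tau)^3\,\partial\sigma^2(s_*)\cdot\gamma\;e^{-\sigma^2\tau^2v/2}.$$

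Next let $F=(H-s)\cdot\partial g$. By (7) and (11),
$$\mathbb ED_k=\frac{it}k\,\mathbb E[e^{itS_k}F(s_k,\theta_k)]+O(n^{-2}).$$
Replacing $S_k$ by $S_{k-p}$, with $p=\lfloor k^{1/4}\rfloor$, changes the expectation on the right by $o(1)$. Lemma 4, conditional on $\mathcal F_{k-p}$, then replaces $F(s_k,\theta_k)$ by $\pi F(s_k,\cdot)$, which tends to $b$ in $L^1$. The expectation therefore tends to $be^{-\sigma^2\tau^2v/2}$. By (12), $kd_k\lambda^{k-m}$ has the same limit. Hence $n^{3/2}B_k\to0$.

By (15), $n^{3/2}(|A_k|+|B_k|)\le Cm\tau^2v^{-1/2}$. Also $\lambda^{n-k}\to e^{-\sigma^2\tau^2(1-v)/2}$. Dominated convergence in $v$ gives
$$\sqrt n\sum_{k=m+1}^n\lambda^{n-k}(A_k+B_k)\to\tfrac12(i\tau)^3\,\partial\sigma^2(s_*)\cdot\gamma\;e^{-\sigma^2\tau^2/2}.$$
Together with (14), this shows that $\mathbb Ee^{itS_n}$ is given by (18) with $\kappa$ in place of $\kappa_0$.

Let $\Delta_n(\tau)$ be $\sqrt n$ times the remainder in that formula. It tends to zero pointwise. By (8), it is bounded by $Cm\,\omega(\tau)$ on $|\tau|\le\delta\sqrt n$. Thus
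$$\int_{|\tau|\le\delta\sqrt n}|\Delta_n(\tau)|\,\frac{d\tau}{|\tau|}\to0.$$

It remains to treat $\delta\le|t|\le T_0$ for a fixed $T_0$. Expanding the square with $K_s=\rho\Pi+(1-\rho)\tilde K_s$ gives
$$\|K_{s,t}^2\|\le1-\rho^2\big(1-|\pi(e^{it\varphi})|\big),$$
which is uniformly smaller than $1$ on this range. Hence $K_{s,t}^p1$ and its $s$-gradient decay geometrically. Lemma 4 with $F=1$ gives $\mathbb Ee^{itS_n}=O(1/n)$ there. The Gaussian approximation is exponentially small on the same range.

Now apply (5) with $T=\sigma T_0\sqrt n$. The upper limit of $\sqrt n$ times the uniform error is at most $C/T_0$. Let $T_0\to\infty$. □

### Regularity of the reduced-model kernels

**Proposition 10.** *If $f_0$ is bounded and the posterior is well defined, the reduced FSP models satisfy (A). Under (A), the sampler with a fixed basis $\Phi$ satisfies (F) from any time $m\ge k_0$, with bounds independent of $\Phi$. In this case (4) agrees with (2), and $b(u)=\langle\psi,u\rangle$.*

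*Proof.* Let $\Lambda=\max_\Theta\|A(\theta)\|_2$. Each projected matrix has spectral norm at most $\Lambda$, and the transfers between subintervals are contractions. The reduced solution therefore has Euclidean norm at most $e^{\Lambda t_f}$. Together with the floor $\varepsilon_s$, this bounds $|L^\star_\Phi|$ uniformly. Since $L\le0$, assumption (A) follows.

Let $q_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. The transition operator is
$$K_{\Phi,\Gamma}u(x)=u(x)+\int_{\mathcal X}q_\Gamma(y-x)\,\alpha_\Phi(x,y)\,(u(y)-u(x))\,dy.\tag{19}$$
It is reversible because $f(x)\alpha_\Phi(x,y)$ is symmetric. With $w=f/f^\star_\Phi$,
$$\alpha_\Phi(x,y)\ge\frac{f^\star_\Phi(y)}{\sup f^\star_\Phi}\cdot\frac{w(y)}{\sup w}\ge cf(y).\tag{20}$$
For $\Gamma$ in a compact set of positive definite matrices, $q_\Gamma$ is bounded below on $\Theta-\Theta$, and each of its $\Gamma$-derivatives is bounded there. Since $\alpha_\Phi$ does not involve $\Gamma$, this gives minorization and smoothness uniformly in $\Phi$.

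Now take
$$H(x)=(0,x,xx^T),\qquad s_k=\Big(\frac1k,\ \frac1k\sum_{l\le k}\theta_l,\ \frac1k\sum_{l\le k}\theta_l\theta_l^T\Big),$$
$$\Gamma(s)=\beta\,\frac{s^{(2)}-s^{(1)}s^{(1)T}}{1-s^{(0)}}+\varepsilon I,$$
where $s=(s^{(0)},s^{(1)},s^{(2)})$. The recursion in (F) holds, $\Gamma_k=\Gamma(s_k)$ for $k\ge k_0$, and $\Gamma(s_*)=\Gamma_*$. On the compact convex set $[0,\frac12]\times\operatorname{conv}\{(x,xx^T):x\in\Theta\}$ we have $\Gamma(s)\succeq\varepsilon I$. Let $\mathcal S$ be a sufficiently small open convex neighborhood of this set.

The derivative of $\Gamma(s)$ at $s_*$ maps $\bar H(x)$ to $Q(x)$. The chain rule therefore identifies the two formulas for $\kappa$, and gives $b(u)=\sum_E\langle Q_E,(\partial_EG)u\rangle$. Since $\Pi\,\partial_EK=(\partial_EK)\Pi=0$, we have $\partial_EG=G(\partial_EK)G$. The operators $G$ and $\partial_EK$ are symmetric, so $b(u)=\langle\psi,u\rangle$. □

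### Convergence rates of the ADAMH-FSP-Krylov algorithm

*Proof of Theorems 1 and 2.* For Theorem 1(i), use the telescoping identity (6) with $t=0$, $l=k_0$, a centered function $u$, and the pair $(\Phi_k,s_k)$ in place of $s_k$. By Proposition 10, the first term is $O(e^{-cn})$, and the $k$th difference is at most
$$Ce^{-c(n-k)}\big(1/k+\mathbf 1\{\Phi_k\ne\Phi_{k-1}\}\big).$$
Taking expectations and summing proves the bound.

For the remaining statements, toss all coins in advance. Let $m$ be the smallest integer that is at least $k_0$ and exceeds every successful index. Then
$$\mathbb Em^2\le k_0^2+\sum_k(k+1)^2a(k)<\infty.$$
Condition on all coins and on the run through time $m$. The basis is now fixed at $\Phi_\infty=\Phi_m$. The coins are independent of the proposals and of the uniform variables in the acceptance tests, so the conditional process satisfies (F).

Taking expectations in Proposition 6 proves Theorem 1(ii), and doing so in (9) proves Theorem 2(i). In Proposition 9, $\sqrt n$ times the uniform remainder tends to zero. It is at most $Cm$, by (9) and $c_0=O(m)$. Dominated convergence proves Theorem 2(ii), with $\mu_0=\mathbb E[c_0/\sigma]$. □

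*Proof of Theorem 3.* Since $\pi$ has a density, $\pi\varphi^2>0$. We show that $\mathbb Eb$ and $\mathbb E[b/\sigma]$ are positive for large $\varepsilon$ and are real analytic in $\varepsilon$.

*Large $\varepsilon$.* In this paragraph, constants are independent of $\varepsilon\ge1$ and of the basis. On $\Theta-\Theta$, the density $q_{\Gamma_*}$ lies between $c\varepsilon^{-d/2}$ and $C\varepsilon^{-d/2}$. By (19) and (20),
$$\|G\|\le C\varepsilon^{d/2},\qquad \|I-K\|_{L^2(\pi)}\le C\varepsilon^{-d/2}.$$
The second bound and the spectral theorem imply $\langle\varphi,G\varphi\rangle\ge c\varepsilon^{d/2}$.

On the same set, differentiating the Gaussian density gives
$$\partial_Eq=q\,\Big(-\frac{\operatorname{tr}E}{2\varepsilon}+O(\varepsilon^{-2})\Big).$$
Hence, by (19),
$$\partial_EK=\frac{\operatorname{tr}E}{2\varepsilon}(I-K)+O(\varepsilon^{-2-d/2}).$$
Because $(I-K)GQ_E=Q_E$ and $\sum_E(\operatorname{tr}E)Q_E=\beta\varphi$, we obtain
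$$\sum_E(\partial_EK)GQ_E=\frac{\beta\varphi}{2\varepsilon}+O(\varepsilon^{-2})$$
in the supremum norm. Pairing with $G\varphi$ gives
$$b\ge c\varepsilon^{d/2-1}-C\varepsilon^{d/2-2}.$$
For large $\varepsilon$ this is positive for every basis.

*Analyticity.* Fix $\varepsilon_0>0$, and replace $\varepsilon$ by a complex number $z$ near $\varepsilon_0$ in the Gaussian formula. By (19) and a Neumann series, $K$, $\partial_EK$ and $G$ are holomorphic and bounded on a disc about $\varepsilon_0$, uniformly in the basis. On a smaller disc $\operatorname{Re}\sigma^2\ge c$. There $b$ and $b/\sigma$ are holomorphic and uniformly bounded as well.

The law of $\Phi_\infty$ also depends on $\varepsilon$. Condition on the coins and on the uniform variables in the acceptance tests. Then $\Phi_\infty$ is a function of the first $m-1$ proposals $y_k$, and this function does not involve $\varepsilon$. The proposals have joint density $\prod_{k<m}q_{\Gamma_k}(y_k-\theta_k)$, in which $\theta_k$ and the sample covariances are functions of earlier proposals.

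Geometric decay of $a(k)$ gives $\mathbb E(1+\eta)^m<\infty$ for some $\eta>0$. The sample covariances stay in a compact set. We may therefore shrink the disc until each complex Gaussian factor has $L^1$ norm at most $1+\eta$. Integrating successively bounds the $L^1$ norm of the product by $(1+\eta)^m$. The theorems of Fubini and Morera now show that $\mathbb Eb$ and $\mathbb E[b/\sigma]$ extend holomorphically to the disc.

Both functions are thus real analytic on $(0,\infty)$ and not identically zero, so their zeros have no accumulation point there. Away from those zeros, $\nu(\varphi)=\mathbb Eb\ne0$. The two stated limits follow from Theorems 1(ii) and 2(i). □
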